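# Odd and Even Multistep Traub Methods for Solving New Generalized Absolute Value Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized Traub method for $Ax-|Bx|=d$ uses each Jacobian twice. We ask how global convergence changes when each Jacobian is used $m$ times. Let $s_m$ be the exact threshold on $\|BA^{-1}\|$ for convergence from every starting point in every dimension. We prove that $s_m=1/3$ for even $m$, whereas $s_m>1/3$ for odd $m\ge3$, with $1/\sqrt8\le s_3\le1/\sqrt7$. The main result is the sharp asymptotic law
$$s_m=\frac13+\frac{\log m}{36m}+O\Big(\frac{\log\log m}{m}\Big),\qquad m\text{ odd}.$$

## 1 Introduction

We consider the new generalized absolute value equation (NGAVE)
$$F(x):=Ax-|Bx|-d=0,\tag{1}$$
with data $A,B\in\mathbb R^{n\times n}$ and $d\in\mathbb R^n$. It is due to Wu [11]. For $B=I$ it is the absolute value equation (AVE).

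Mangasarian [7] proved global convergence of the generalized Newton method for the AVE when $\|A^{-1}\|<1/4$. Griewank et al. [3] and Bello Cruz et al. [2] relaxed this bound to $1/3$. Conditions in the maximum norm are given by Radons and Rump [8]. Haghani [4] applied Traub's two-step scheme [10] to the AVE. Kumar and Dhar [6] extended it to (1), and proved that their generalized Traub method (GTM) converges when $\|A^{-1}\|\|B\|<1/4$.

The second step of the GTM reuses a factorization, so further steps are cheap. For smooth equations, $m$ steps per Jacobian give local order $m+1$ [9, 10]. We ask what these steps do to the global convergence condition for (1). We know of no earlier treatment of this question. The usual contraction argument gives $1/3$ for every $m$. We show that the true threshold depends on the parity of $m$, and we determine the gain for odd $m$ asymptotically, including its constant.

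Section 2 fixes the notation. Section 3 contains the method and its analysis. Section 4 gives two examples, and Section 5 concludes. Table 1 compares the results.

**Table 1.** Global convergence conditions in the Euclidean norm.

| Author(s) | Method | Condition |
|---|---|---|
| Mangasarian [7] | Newton, AVE | $\Vert A^{-1}\Vert<1/4$ |
| Griewank et al. [3], Bello Cruz et al. [2] | Newton, AVE | $\Vert A^{-1}\Vert<1/3$ |
| Kumar and Dhar [6] | $m=2$, NGAVE | $\Vert A^{-1}\Vert\Vert B\Vert<1/4$ |
| This work | $m=3$, NGAVE | $\Vert BA^{-1}\Vert\le1/\sqrt8$ |
| This work | odd $m\to\infty$, NGAVE | sharp threshold $\frac13+(1+o(1))\frac{\log m}{36m}$ |

## 2 Preliminaries

The following notation is used.

- $\|\cdot\|$ is the Euclidean or spectral norm, and $\|v\|_E$ is the norm of $v$ restricted to the index set $E$.
- $D(z)=\operatorname{diag}(\operatorname{sign}z)$, with $\operatorname{sign}0=0$.
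- $\mathbf 1$ is the vector of ones. Vector inequalities, minima and absolute values are componentwise.
- $A$ is nonsingular and $S=BA^{-1}$. Logarithms are natural.

**Theorem 1** [11]. *If $\|S\|<1$, then (1) has a unique solution $x^*$ for every $d$.*

**Theorem 2** [5]. *If $X_i$ is binomial with parameters $i$ and $2/3$, then $\mathbb P(|X_i-2i/3|>R)\le2e^{-2R^2/i}$ for $R>0$.*

## 3 Proposed Method

### 3.1 Multistep Traub Method

> **Algorithm 1: GTM($m$).** Given $x_0$, repeat for $k=0,1,\dots$ until $F(x_k)=0$.
>
> 1. Set $D=D(Bx_k)$ and $y_0=x_k$.
> 2. For $j=0,\dots,m-1$, compute $y_{j+1}=y_j-(A-DB)^{-1}F(y_j)$.
> 3. Set $x_{k+1}=y_m$.

The algorithm is well defined for $\|S\|<1$, since $A-DB=(I-DS)A$. The method of [6] is GTM(2).

Let $s_m$ be the supremum of those $s<1$ for which $\|S\|\le s$ implies $x_k\to x^*$, for all $n,A,B,d$ and $x_0$.

**Theorem 3.**

(i) *If $m$ is even, then $s_m=1/3$.*

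(ii) *If $m\ge3$ is odd, then $s_m>1/3$. Moreover, $1/\sqrt8\le s_3\le1/\sqrt7$.*

(iii) *As $m\to\infty$ through odd values, $s_m=\frac13+\frac{\log m}{36m}+O\big(\frac{\log\log m}m\big)$.*

Part (i) is elementary and serves as the baseline. All our counterexamples have $B=I$, so the theorem also holds for the AVE.

Fix one iteration and put $D^+=D(Bx_{k+1})$, $z_j=By_j$ and $z^*=Bx^*$. Define
$$p_j=|z_j|-Dz_j,\qquad p^*=|z^*|-Dz^*,\qquad p^+=|z^*|-D^+z^*,$$
and let $e_j=z_j-z^*$ and $h_j=p_j-p^*$. We have $(A-DB)y_{j+1}=p_j+d$ and $(A-DB)x^*=p^*+d$. Hence $A(y_{j+1}-x^*)=De_{j+1}+h_j$, and
$$\boxed{e_{j+1}=S(De_{j+1}+h_j),\qquad p_j\ge0,\qquad p_0=0.}\tag{2}$$

Thus $x_{k+1}$ depends only on $D$, and $x_{k+1}=x^*$ if $p^*=0$. There are finitely many matrices $D$. The method therefore terminates if some function of $D$ strictly decreases in every iteration with $p^*\ne0$.

When working with one component, we omit its index and write $\zeta=|z^*|$. Then $p^*,p^+\in\{0,\zeta,2\zeta\}$, and $p^+>0$ implies $z_mz^*\le0$. Let $\sigma^2$ be the sum of $\zeta^2$ over the components with $p^+>p^*$. Throughout,
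$$\|S\|\le s<1,\qquad q=\frac{2s}{1-s},\qquad\text{so that}\quad s=\frac q{q+2}.$$

**Lemma 1.** *Let $s\ge1/3$. Let $(e,h,\bar h)$ be a triple $(e_{j+1},h_j,h_{j+1})$, or the difference of two such triples. Then*
$$\|\bar h\|^2+\tfrac15\|qh+\bar h\|^2\le q^2\|h\|^2.\tag{3}$$
*For the triple $(e_m,h_{m-1},h_m)$, one may add $2\sigma^2$ to the left side.*

*Proof.* In each component put $Q=(1-s)[s^{-2}e^2-(De+h)^2]$ and $Y=-\bar h/q$. By (2), the sum of $Q$ over all components is nonpositive.

If $D=\pm1$, put $X=2De/q$. Then $Y$ lies between $0$ and $X$, so
$$Q=X^2-h^2+s(X-h)^2\ge Y^2-h^2+(X-Y)^2+\tfrac13(X-h)^2.\tag{4}$$
If $D=0$, then $|Y|\le|e|/q$ and
$$Q\ge6e^2/q^2-h^2+\tfrac13h^2.\tag{5}$$
Since $\frac12a^2+\frac13b^2\ge\frac15(a-b)^2$, both cases give
$$Q\ge Y^2-h^2+\tfrac15(Y-h)^2,\tag{6}$$
with a surplus of $\frac12(X-Y)^2$ or $\frac92e^2/q^2$, respectively. Summation proves (3).

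For the last triple, consider a component with $p^+>p^*$. Either $Dz^*=\zeta$ and $|X-Y|=2\zeta/q$, or $D=0$ and $|e|\ge\zeta$. The surplus is at least $2\zeta^2/q^2$ in both cases. ∎

Inequality (3) is of the type that characterizes averaged nonexpansive maps [1], applied to $h_j\mapsto-h_{j+1}/q$. The minus sign is the source of the parity effect.

### 3.2 A Fixed Number of Substeps

*Proof of Theorem 3(i) and (ii).* We have $\|h_j\|\le2\|e_j\|$, so (2) gives $\|e_{j+1}\|\le q\|e_j\|$. This is the contraction argument of [2, 3], and it shows that $s_m\ge1/3$.

**Upper bounds.** Take $B=I$, $A=I+2N^{-1}$ and $x_0>0$, and choose $d$ so that $x^*=-\mathbf 1$. Then $e_{j+1}=-N\min(e_j,\mathbf 1)$. If $e_m>\mathbf 1$, the method stays forever at $x_1>0$.

For a scalar $N>1$, the errors $e_1,e_2,\dots$ alternate between $-N$ and $N^2$. Since $S=N/(N+2)$, letting $N\downarrow1$ proves (i).

For $m=3$, let $N$ be $t$ times the plane rotation by $\pi/3$, with $t>1$ close to $1$. Then $e_1=-N\mathbf 1<\mathbf 1$, $e_2=N^2\mathbf 1<\mathbf 1$ and $e_3=t^3\mathbf 1$. Moreover, $\|S\|=t/\sqrt{4+2t+t^2}\to1/\sqrt7$ as $t\downarrow1$.

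**Lower bound for odd $m\ge3$.** Choose $q^m=1+\frac2{5m}$, so that $s>1/3$. In one component, let $Q_j$ be the quantity $Q$ for $(e_{j+1},h_j,h_{j+1})$, and put $u_j=(-q)^{-j}h_j$. Then $u_0=-p^*$. By (6) and the Cauchy–Schwarz inequality,
$$\Sigma:=\sum_{j<m}q^{-2j}Q_j\ge u_m^2-u_0^2+\frac{(u_m-u_0)^2}{5m}.\tag{7}$$
We claim that $\Sigma\ge(p^+)^2-(p^*)^2$, strictly if $p^*>0$. For $p^+=0$, this follows from (7). Suppose that $p^+>0$.

- If $Dz^*=-\zeta$, then $p^+\le p^*$ and $p_m=0$. As $m$ is odd, $u_m=q^{-m}p^*$. The right side of (7) is positive because $q^m-1<(q^m+1)/(5m)$.
- Otherwise $Q_{m-1}\ge\frac{16}3\zeta^2/q^2-h_{m-1}^2$. For $D=0$, use (5). For $Dz^*=\zeta$, use the identity in (4) with $h_{m-1}\ge0$ and $X\le-2\zeta/q$. Adding (6) for the earlier substeps gives $\Sigma\ge\frac{16}3q^{-2m}\zeta^2-(p^*)^2>4\zeta^2-(p^*)^2$, since $q^{2m}\le(17/15)^2<4/3$.

The sum of $\Sigma$ over all components is nonpositive. Hence $\|p^+\|<\|p^*\|$ whenever $p^*\ne0$, and the method terminates.

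**Lower bound for $m=3$.** Let $s^2=1/8$ and $H=\sum_{j=1}^3[8e_j^2-(De_j+h_{j-1})^2]$. It suffices to prove componentwise that
$$H\ge7\zeta^2\big(1_{\{p^+>0\}}-1_{\{p^*>0\}}\big),$$
strictly if $p^*>0$. Indeed, $\sum_{p^*>0}\zeta^2$ then strictly decreases.

If $D=0$, then $H\ge8e_3^2-\zeta^2$, which is enough. If $D=\pm1$, put $\xi_j=De_j$ and $\eta_j=-h_j/2$. The $j$th term of $H$ is $7\xi_j^2+4\xi_j\eta_{j-1}-4\eta_{j-1}^2$.

Suppose that $Dz^*=\zeta\ge0$. Then $\eta_0=0$ and $\eta_j=\min(\xi_j+\zeta,0)$. The $j$th term is at least $7\xi_j^2-4\eta_{j-1}^2$ if $\xi_j\le0$, and is always at least $5\eta_j^2-5\eta_{j-1}^2$. Hence $H\ge0$, and $H\ge7\zeta^2$ if $p^+>0$.

In the remaining case, scale so that $Dz^*=-1$. Then $\eta_0=1$ and $\eta_j=\min(\xi_j,1)$. Replacing $\xi_1$ by $\eta_1$ does not increase $H$, and minimizing over $\eta_1\in\mathbb R$ gives
$$H\ge7\xi_2^2-\tfrac43(1+\xi_2)^2-4+7\xi_3^2+4\xi_3\eta_2-4\eta_2^2.$$
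The same operations on $\xi_2$ give $5H\ge23\xi_3^2+16\xi_3-32$. Thus $H\ge-160/23>-7$. If $p^+>0$, then $\xi_3\ge1$ and $H>0$. ∎

### 3.3 Convergence for Large Odd $m$

Since $s=\frac13+\frac29(q-1)+O((q-1)^2)$, the next theorem gives the lower bound in Theorem 3(iii).

**Theorem 4.** *Let $m$ be odd and sufficiently large, and let $q^{2m}=G:=m^{1/4}/\log^2m$. If $\|S\|\le q/(q+2)$, then GTM($m$) reaches $x^*$ in finitely many iterations from every starting point.*

*Proof.* Suppose that $\|p^+\|\ge\|p^*\|>0$ in some iteration, and scale so that $\|p^*\|=1$. We derive a contradiction. The odd terms $p_j$ must end near the vertex $0$ of the nonnegative orthant, and this will prevent the even terms from leaving that vertex fast enough.

All implied constants are absolute. Put $\varepsilon=q-1\le(\log m)/m$ and
$$g_j=qh_j+h_{j+1},\qquad v=p_{m-2}-p_m,\qquad\nu=\|v\|,\qquad\omega=\nu+\sqrt\varepsilon.$$

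**Step 1: boundedness.** Since $h_j,h_{j+1}\ge-p^*$, we have
$$|h_j|\le p^*+|g_j|,\qquad|h_{j+1}|\le qp^*+|g_j|.\tag{8}$$
If $\|h_j\|\ge3/2$, then $\|g_j\|\ge\|h_j\|/3$, and (3) gives $\|h_{j+1}\|^2\le(q^2-\frac1{45})\|h_j\|^2\le\|h_j\|^2$. Otherwise $\|h_{j+1}\|\le3q/2$. Hence $\|h_j\|\le2$ for all $j$.

**Step 2: the last substeps.** Let $E$ be the support of $p_m$. On $E$ we have $D^+\ne D$, so either $\zeta=0$ or $p^+\ne p^*$.

Where $p^+>p^*$, we have $p^*\le\zeta$, and the square rises by at most $4\zeta^2$. Where $p^+<p^*$, the square falls by at least $\frac34(p^*)^2$. The total fall is at most the total rise, so $\|p^*\|_E^2\le\frac{19}3\sigma^2$.

Let $\Gamma=\sigma+\|g_{m-1}\|+\|g_{m-2}\|$. By (8), $\|h_m\|_E=O(\Gamma)$. We have $h_{m-2}=h_m+v$, and outside $E$ we have $h_m\le0\le v$. Two applications of Lemma 1 give
$$2\sigma^2+\tfrac15\|g_{m-1}\|^2+\tfrac15\|g_{m-2}\|^2\le q^4\|h_{m-2}\|^2-\|h_m\|^2\le\nu^2+2\nu\|h_m\|_E+O(\varepsilon).$$
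Thus $\Gamma^2=O(\nu\Gamma+\omega^2)$. It follows that
$$\Gamma+\|p^*\|_E+\|h_m\|_E+\|p_m\|=O(\omega).\tag{9}$$

**Step 3: the even terms.** Put $\rho_j=\|p_j-p_m\|^2$ and $\gamma_j=\|g_j-g_{m-2}\|$. For $j\le m-2$, two applications of (3) give
$$\rho_{j+2}\le q^4\|(p_j-p_m)-v\|^2-\gamma_j^2/5.$$
Outside $E$, both $p_j-p_m$ and $v$ are nonnegative. By (8) and (9), $\|p_j-p_m\|_E\le\gamma_j+O(\omega)$. Hence
$$\rho_{j+2}\le q^4\rho_j+2q^4\nu\gamma_j-\gamma_j^2/5+O(\nu\omega)\le q^4\rho_j+O(\nu\omega).$$
Since $\rho_0=O(\omega^2)$, we obtain
$$\|p_j\|^2=O\big(q^{2j}(\omega^2+j\nu\omega)\big)\qquad\text{for even }j<m.\tag{10}$$
Now $m-1$ is even and $(q+1)p^*=qp_{m-1}+p_m-g_{m-1}$. Therefore
$$1=O\big(G(\omega^2+m\nu\omega)\big).\tag{11}$$
In particular $\nu\ge1/m$, since otherwise the right side tends to zero.

**Step 4: an upper bound for $\nu$.** Put $u_j=(-q)^{-j}(p_{j+2}-p_j)$ for $0\le j\le m-2$. By (3),
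$$\|u_{j+1}\|^2+\tfrac15\|u_{j+1}-u_j\|^2\le\|u_j\|^2.\tag{12}$$
Also $\|u_0\|\le3$ and $\|u_{m-2}\|\ge m^{-2}$, so $\log\|u_j\|$ falls by $O(\log m)$ in total.

Let $L$ be an even integer nearest to $\sqrt m/\log m$. By the pigeonhole principle, some interval $[a,a+L]\subset[0,m-2]$ satisfies
$$\|u_a\|^2-\|u_{a+L}\|^2=O(L\log m/m)\,\|u_a\|^2.$$
On this interval, (12) and the Cauchy–Schwarz inequality give
$$\|u_j-u_a\|^2=O(L^2\log m/m)\,\|u_a\|^2\le\tfrac14\|u_a\|^2.$$
Using (3) for the last inequality, we get
$$\frac L4\|u_a\|\le\Big\|\sum_{t=0}^{L/2-1}q^{2t}u_{a+2t}\Big\|=q^{-a}\|p_{a+L}-p_a\|\le\|p_L-p_0\|.$$
Hence $L\nu\le Lq^m\|u_a\|\le4q^m\|p_L\|$. By (10), $(L\nu/\omega)^2=O(G(1+L\nu/\omega))$, so $\nu=O(G\omega/L)$.

As $G/L\to0$, we conclude that $\omega\le2\sqrt\varepsilon$. Then (11) becomes $1=O(G^2m\varepsilon/L)=O(1/\log^2m)$, a contradiction. ∎

### 3.4 Cycling for Large Odd $m$

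The following theorem completes the proof of Theorem 3.

**Theorem 5.** *For every sufficiently large odd $m$, there is an AVE of dimension at most $3m/2$ with*
$$\|A^{-1}\|\le\frac13+\frac{\log m}{36m}+O\Big(\frac{\log\log m}m\Big)$$
*on which GTM($m$) has a cycle of length two.*

The example consists of a long chain of components and three pairs. Pair 1 starts a sign change, which is amplified by about $m^{1/8}$ as it travels along the chain. Pair 0 keeps the input of pair 1 positive until the last $O(m^{1/4})$ substeps. Pair 2 takes over from pair 1 in the next iteration.

*Proof.* Recursion (2) makes sense for any $z^*$ and any $S$ with $\|S\|<1$. We construct a cycle of two sign matrices without zero diagonal entries. Such a cycle survives small changes of $S$. We may therefore perturb $S$ to be invertible and take $A=S^{-1}$, $B=I$ and $d=Az^*-|z^*|$.

**Step 1: change of variables.** Write $v(i)$ for component $i$ of a vector $v$. Let $z^*(i)=-c_i\theta_i$ with $c_i,\theta_i>0$, and set
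$$C=\operatorname{diag}(c_i),\qquad S=\tfrac13CMC^{-1},\qquad b_0=\theta,\qquad b_j=(-1)^jC^{-1}e_j\quad(j\ge1).$$
Define the clipped vectors $\hat b_j=\min(b_j,\theta)$ for even $j$, and $\hat b_j=\max(b_j,-\theta)$ for odd $j$. Then (2) reads $b_j=MU_j$, where
$$U_j=\begin{cases}\frac13b_j+\frac23\hat b_{j-1}&\text{in components with }D=1,\\[1mm]-\frac13b_j-\frac23(b_{j-1}-\hat b_{j-1})&\text{in components with }D=-1.\end{cases}$$
Since $m$ is odd, $D^+=1$ where $b_m<-\theta$, and $D^+=-1$ where $b_m>-\theta$.

**Step 2: the matrix.** Put $\lambda=\log m$ and
$$R=m^{1/2}\lambda,\quad T=m^{1/2}\lambda^2,\quad\tau=m^{1/4}\lambda^2,\quad\delta=1/\tau,\quad\mu=1+1/m,$$
$$K=\lfloor\tfrac32(m-T/4)\rfloor,\qquad K'=\lfloor\tfrac32(m-T)\rfloor.$$
The components are a chain $0,\dots,K$ and three further pairs $r=0,1,2$. For the pair $r=(i,i')$, write
$$\langle v\rangle_r=\tfrac12(v(i)+v(i')),\qquad[v]_r=\tfrac12(v(i')-v(i)).$$
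All $\theta_i$ equal $1$, except that $\theta=1+2\delta$ in the second component of pair 0.

Let $\chi\in[3,9]$. Abbreviate $\psi=U(K')$, $\phi=U(K)$ and $f=\frac1{20}(2[U]_0/\delta-\psi)$. Define $b=MU$ by
$$\begin{aligned}
b(0)&=-50([U]_1+[U]_2),& b(i)&=\mu U(i-1)\quad(1\le i\le K),\\
\langle b\rangle_0&=(1-1/T)\langle U\rangle_0+\chi\phi/T,& [b]_0&=(1-1/\tau)[U]_0,\\
\langle b\rangle_r&=\psi-\tfrac35\langle U\rangle_r,& [b]_r&=(1-1/\tau)[U]_r+f/\tau\quad(r=1,2).
\end{aligned}$$
Start with $D=-1$ on pair 2 and $D=1$ elsewhere. We shall choose $\chi$ so that $D^+=-1$ on pair 1 and $D^+=1$ elsewhere. The symmetry between these two pairs then gives the cycle. All estimates below are uniform in $\chi$ and in $j\le m$.

**Step 3: the norm.** Let $\Lambda=m^{1/8}\lambda^5$. Take $c_i=\Lambda^{i/K'}$ for $i\le K'$, and $c_i=\Lambda/2$ on the rest of the chain. Use the scale $c'=m^{1/8}\lambda^2$ on pairs 1 and 2, and $c''=m^{3/8}\lambda^5$ on pair 0.

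Pass to orthonormal sum and difference coordinates on each pair. Write $3S=M_0+M_1$, where $M_0$ consists of the subdiagonal of the chain and the six diagonal entries of the pairs. Each row and column of $M_0$ has at most one nonzero entry, of modulus at most $\varrho=\mu\Lambda^{1/K'}$. Define the *slack* of a row or column as $\varrho$ minus this modulus, or $\varrho$ if there is no such entry. For example, column $K'$ has slack at least $1/2$.

The nonzero entries of $M_1$ are listed below, up to constant factors, with $r=1,2$.

| Row | Column | Size | Lower bound for the product of the two slacks |
|---|---|---|---|
| $0$ | $[\cdot]_r$ | $1/c'$ | $1/\tau$ |
| $\langle\cdot\rangle_r$ | $K'$ | $c'/\Lambda$ | $1$ |
| $[\cdot]_r$ | $K'$ | $c'/(\tau\Lambda)$ | $1/\tau$ |
| $[\cdot]_r$ | $[\cdot]_0$ | $c'/c''$ | $1/\tau^2$ |
| $\langle\cdot\rangle_0$ | $K$ | $c''/(T\Lambda)$ | $1/T$ |

Each entry is $O(1/\lambda)$ times the geometric mean of its two slacks. Apply the arithmetic–geometric mean inequality to every term of $y^T(M_0+M_1)x$. The slacks absorb the terms of $M_1$, and the total is at most $\frac\varrho2(\|x\|^2+\|y\|^2)$. Thus
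$$\|S\|\le\frac\varrho3=\frac13+\frac{\log m}{36m}+O\Big(\frac{\log\log m}m\Big).$$
By (2) and (3), all entries of $b_j$ are therefore bounded in modulus by $m^{O(1)}$.

**Step 4: the chain.** Extend the chain components by $b_j(i)=1$ for $j\le0$, and put $\psi_0=1$. We prove three facts.

*(a) If $m\le i\le K$, then $|b_j(i)|\le1+O(1/m)$. Hence $|\psi_j|,|\phi_j|\le1+o(1)$.*

Let $a_i$ and $a_i'$ be the maxima of $(b_j(i)-1)_+$ over odd and even $j$. The recursion gives
$$a_i\le\tfrac1m+\tfrac\mu3a_{i-1},\qquad a_i'\le\tfrac1m+\tfrac\mu3a_{i-1}'+\tfrac{2\mu}3a_{i-1}.$$
Both are thus at most $O(1/m)+m^{O(1)}2^{-i}$. The lower bound follows with the parities exchanged.

*(b) $\psi_j-\psi_{j-1}=o(1)$.*

By (a), $b_j(i)=\frac13b_j(i-1)+\frac23b_{j-1}(i-1)+O(1/m)$ for $i>m$. Iterating $l=\lfloor\sqrt m\rfloor$ times gives $\psi_j=\mathbb E\,b_{j-X_l}(K'+1-l)+o(1)$, with $X_l$ as in Theorem 2. The total variation distance between $X_l$ and $X_l+1$ tends to zero, which proves (b).

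*(c) Let $\kappa=\pm1$, $1\le i\le K$ and $j\ge1$. If $\kappa b_t(0)\ge1$ for all $t\le j$ with $|t-(j-2i/3)|\le R$, then $\kappa b_j(i)>1$.*

Put $\xi_j(i)=(1-\kappa b_j(i))_+$. Since $1-\kappa\hat b_j(i)\le\xi_j(i)$,
$$1-\kappa b_j(i)\le\mu\big(\tfrac13\xi_j(i-1)+\tfrac23\xi_{j-1}(i-1)\big)-\tfrac1m\le\mu^i\,\mathbb E\,\xi_{j-X_i}(0)-\tfrac1m.$$
The second inequality follows by induction on $i$. By Theorem 2, the expectation is at most $m^{O(1)}e^{-\lambda^2}=o(1/m)$. As $\mu^i=O(1)$, this proves (c).

Put $t_1=\lfloor2K/3-R\rfloor$ and $t_2=\lceil2K/3+2R\rceil+1$. Both equal $m-T/4+o(T)$. By (c), $\phi_j\ge1$ for $j\le t_1$.

**Step 5: pair 0.** Let $\alpha=3/(2\tau+1)$ and $\beta=3/(2T+1)$. We have $[b_j]_0=(1-\alpha)[\hat b_{j-1}]_0$, and $[\hat b_j]_0$ lies between $[b_j]_0$ and $(-1)^j\delta$. Both quantities therefore stay in $[-\delta,\delta]$, and $|f_j|\le\frac3{20}+o(1)$.

Since $\alpha\delta=o(\beta)$, each component of pair 0 satisfies
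$$b_j=\hat b_{j-1}+\beta\big(\chi\phi_j-\langle\hat b_{j-1}\rangle_0+o(1)\big).\tag{13}$$
Each component is clipped from each side at every second substep. Induction then shows that its modulus is at most $\theta+O(\beta)=1+o(1)$.

For $j\le t_1$, the increments in (13) are positive. Hence $\hat b_j=\theta$ on pair 0 at even times, and $[U_j]_0=(1-o(1))\delta$. Consequently,
$$f_j\ge\tfrac1{20}-o(1)\qquad(1\le j\le t_1).\tag{14}$$

**Step 6: pairs 1 and 2.** As long as clipping has not changed pair 1,
$$\langle b_j\rangle_1=\tfrac56\psi_j-\tfrac13\langle b_{j-1}\rangle_1,\qquad[b_j]_1=(1-\alpha)[b_{j-1}]_1+\alpha f_j.\tag{15}$$
By (b), $\langle b_j\rangle_1=\frac58\psi_j+\frac38(-\frac13)^j+o(1)$. Also $|[b_j]_1|\le\frac3{20}+o(1)$. For $j\ge1$, both components thus have modulus at most $\frac9{10}+o(1)$. By induction, clipping never acts, and **$D^+=-1$ on pair 1**.

On pair 2, the residual $w_j=b_j-\hat b_j$ is the same 1-Lipschitz function of $b_j$ in both components. The equations give
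$$|[b_j]_2|\le\tfrac12|[b_{j-1}]_2|+O(1/\tau),\qquad\langle b_j\rangle_2=\tfrac54\psi_j+\tfrac12\langle w_{j-1}\rangle_2.\tag{16}$$
In particular, $[b_j]_2$ and $[U_j]_2$ are $o(1)$.

Since $\alpha R\to\infty$, (14) and (15) give $[U_j]_1\ge\frac1{20}-o(1)$, and hence $b_j(0)\le-2$, for $R\le j\le t_1$. Now (c) yields
$$\psi_j\le-1\quad(t_1\le j\le m),\qquad\phi_j\le-1\quad(t_2\le j\le m).\tag{17}$$

As $m-2$ is odd, $w_{m-2}\le0$. By (16), both components of pair 2 are negative at the even time $m-1$, so $w_{m-1}=0$. At time $m$ they are therefore at most $-\frac54+o(1)$. Thus **$D^+=1$ on pair 2**.

**Step 7: the choice of $\chi$.** Let $u_j$ be the first component of pair 0 in $b_j$, and put $J=m-\lceil4m^{1/4}\rceil$. Since $t_2-t_1=o(T)$, we have $u_j=1+o(1)$ for $j\le t_2$. Afterwards, by (a) and (17), the increments in (13) lie between $-(\chi+1+o(1))\beta$ and $-(\chi-1-o(1))\beta$.

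Since $\beta(J-t_2)\to3/8$, the number $\min_{j\le J}u_j$ exceeds $-1$ for $\chi=3$ and is below $-1$ for $\chi=9$. By continuity, choose $\chi$ so that it equals $-1$. If $u_j=-1$, then $u_{j+1}<-1$, so the minimum is attained at $j=J$.

By induction, up to time $J$ we have $[b_j]_0,[\hat b_j]_0\ge0$, and clipping from below does not change pair 0. Together with (17), this extends (14) to $j\le J$. Since $\alpha(m-J)\to0$, (15) now gives $b_j(0)\le-2$ for all $R\le j\le m$. As $m-2K/3\ge2R$, fact (c) shows that **$D^+=1$ on the chain**.

Finally, at time $J$ both components of pair 0 are at most $-\theta+4\delta$. By (13), they fall by at least $2/T$ per substep until they pass $-\theta$, and they then remain below it. This takes at most $2\delta T+2=2m^{1/4}+2\le m-J$ substeps. Hence **$D^+=1$ on pair 0**, and $D^+$ is as required in Step 2. ∎

## 4 Numerical Results

The following examples are worked in exact arithmetic. Both have $\|S\|=2/5$, $x^*=-\mathbf 1$ and $x_0=\mathbf 1$.

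**Example 1.** For $5x-|2x|=-7$, the substeps are $y_1=-7/3$, $y_2=7/9$ and $y_3=-7/3$.

**Example 2.** Let
$$A=\begin{bmatrix}4&3\\-3&4\end{bmatrix},\qquad B=2I,\qquad d=\begin{bmatrix}-9\\-3\end{bmatrix}.$$
Then $y_1=-\frac1{13}(9,33)^T$, $y_2=-\frac1{169}(441,57)^T$ and $y_3=\frac1{2197}(1323,171)^T$.

Table 2 shows that above both thresholds, either method can succeed where the other fails.

**Table 2.** Results for Examples 1 and 2.

| Example | GTM(2) | GTM(3) |
|---|---|---|
| 1 | stalls at $y_2\ne x^*$ | exact after 2 iterations |
| 2 | exact after 2 iterations | stalls at $y_3\ne x^*$ |

## 5 Conclusions

An odd number of substeps per Jacobian gives a strictly larger global convergence range than any even number. One extra substep raises the threshold of the GTM from $1/3$ to at least $1/\sqrt8$, with no extra factorization. For large odd $m$, the gain is asymptotic to $\log m/(36m)$. The exact values of the individual odd thresholds, including $s_3$, are not determined here.
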